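\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\blacksquare$\par\smallskip}

\def\s{{\mathbb S}}
\def\R{{\mathbf R}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\Hess{\mathrm{Hess}}

\begin{document}

\title{\LARGE\bf Distances concentrate, features do not: intrinsic dimensionality in nonnegative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intrinsic dimensionality of Ch\'avez et al.\ is large when almost all distances in a space are almost equal. Pestov's axiom of concentration demands more of a high-dimensional space: every $1$-Lipschitz function must be almost constant. For Euclidean convex bodies the first property implies the second, by an inequality of Bobkov. We ask whether it does so on manifolds of nonnegative curvature, and show that it does not. There are closed manifolds of nonnegative sectional curvature and bounded diameter in which the distance between two random points tends to $1$, but which converge in Gromov's distance to a nondegenerate segment. Thus no form of Bobkov's inequality holds in this class, even when the centre is a typical point. On the other hand, we prove the inequality, with constant $1/(2\pi)$, for all compact normal homogeneous spaces.
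\end{abstract}

\section{Introduction}

The usual test for the curse of dimensionality is to draw a histogram of distances and see whether it is narrow. The intrinsic dimensionality of Ch\'avez {\em et al.} \cite{CNBYM} turns this test into a number. Pestov \cite{Pe07} compared it with an axiom by which a dimension should be large exactly when all features of the space concentrate. He observed that the test can raise a false alarm: in a large set of equidistant points the histogram is a spike, although there are many discriminating features.

That example is as disconnected as a space can be. In a Euclidean convex body a false alarm is impossible, because Bobkov's inequality \cite{Bo} controls all features by a single distance function. The Riemannian counterpart of convexity is nonnegative curvature, and much of concentration theory carries over to that setting \cite{Mi09}. Can a manifold of nonnegative curvature raise a false alarm? The closest result we know is due to E.~Milman \cite{Mi11}, who extended Bobkov's inequality to nonnegative Ricci curvature, but needed an additional upper bound on sectional curvature.

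We show that false alarms occur even under nonnegative {\em sectional} curvature. Our manifolds have a principal curve in the sense of \cite{Pe07}: their features are asymptotically those of a segment. Yet the distance between two random points carries, in the limit, no trace of their positions along this segment.

We also show that the test is reliable on compact normal homogeneous spaces. These include spheres, flat tori, compact Lie groups and compact symmetric spaces.

\section{Preliminaries}

\subsection{Concentration and intrinsic dimensionality}

Manifolds are connected and carry the geodesic distance $d$ and the normalized volume. A {\em feature} is a real $1$-Lipschitz function. Let $m$ and $\sigma$ denote the mean and the standard deviation over two independent random points of $X$. The {\em intrinsic dimensionality} is
\[\dim_{dist}(X)=\frac{m^2(d)}{2\sigma^2(d)}.\]

Gromov's distance $d_{conc}(X_i,Y_i)$ \cite{Gr,Pe07} tends to zero if the two measures can be coupled so that every feature of either space is within $o(1)$, in measure, of a feature of the other, uniformly over features. A {\em L\'evy family} is a sequence converging in this sense to a point.

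An {\em intrinsic dimension function} $\partial$ \cite{Pe07} obeys three axioms. It tends to infinity exactly along L\'evy families (the axiom of concentration), it is continuous for $d_{conc}$, and $\partial(\s^n)=\Theta(n)$.

\subsection{Bobkov's inequality}

Let $\lambda_1$ be the spectral gap of the Laplacian. Every feature has variance at most $1/\lambda_1$. Bobkov \cite{Bo} proved that a log-concave random vector $X$ in $\R^n$ satisfies $\lambda_1\geq c\,(\mathrm{Var}\,|X-x_0|^2)^{-1/2}$ for every centre $x_0$, with an absolute constant $c>0$. Choosing $x_0$ at random gives
\begin{equation}\label{eq:bob}
\lambda_1\geq c/\sigma(d^2).
\end{equation}
This weaker form makes sense on any manifold, and it is the one we study.

\subsection{Graphs of convex functions}

A smooth function is {\em convex} if its Hessian is positive semidefinite, and {\em strictly convex} if the Hessian is positive definite. The graph of $F$ over a metric $\bar g$ has the metric $g=\bar g+dF^2$. Put $H=\Hess_{\bar g}F$, and write $R(U,U')$ for the unnormalized sectional curvature. With gradients taken in $\bar g$, one has
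\begin{align}
R_g(U,U')&=R_{\bar g}(U,U')\notag\\
&\quad+\frac{H(U,U)H(U',U')-H(U,U')^2}{1+|\nabla F|^2},\label{eq:gauss}\\
\Hess_g u&=\Hess_{\bar g}u-\frac{\langle\nabla u,\nabla F\rangle}{1+|\nabla F|^2}\,H.\label{eq:hess}
\end{align}
So passing to the graph of a convex $F$ preserves nonnegative sectional curvature, and $F$ stays convex on its graph.

\begin{lemma}\label{l:cut}
Let $f$ be strictly convex and $\chi$ smooth on a compact region $P$ of a Riemannian manifold. Then $f+\chi^2|e|^2$ is convex on the part of $P\times\R^k$ where $e\in\R^k$ is small.
\end{lemma}

\begin{pf}
On a vector $(v,a)$ the Hessian of $\chi^2|e|^2$ equals
\[|e|^2\Hess(\chi^2)(v,v)+8\chi\,d\chi(v)\langle e,a\rangle+2\chi^2|a|^2.\]
Completing the square shows that this is at least $-C|e|^2|v|^2$.
\end{pf}

\section{Main results}

\subsection{A false alarm in nonnegative sectional curvature}

\begin{theorem}\label{th:main}
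There are a nondegenerate segment $I$, with its uniform measure, and smooth closed manifolds $M_i$ of nonnegative sectional curvature and uniformly bounded diameter, such that
\begin{itemize}
\item the distance between two independent random points of $M_i$ tends to $1$ in probability;
\item $d_{conc}(M_i,I)\to0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:main}
For these manifolds $\dim_{dist}(M_i)\to\infty$ and $\sigma(d^2)\to0$. However, $\lambda_1(M_i)$ is bounded, and $\partial(M_i)$ has a finite limit for every intrinsic dimension function $\partial$.
\end{corollary}

\begin{pf}
The first two claims follow from bounded convergence. Features of $M_i$ approximating the coordinate of $I$ have variance bounded below, which bounds $\lambda_1$. Finally, $\partial(M_i)\to\partial(I)$, and $\partial(I)<\infty$ because the constant sequence $I$ is not a L\'evy family.
\end{pf}

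The proof of Theorem \ref{th:main} ends in Subsection \ref{ss:end}. Here is the plan. We build a convex domain whose volume accumulates near a product $\s^{N-1}\times\s^{n-1}\times I$ in its boundary. The metric is flat in the direction of $I$ near this set. Geodesics between random points, however, pass through the interior, which has negligible volume. There we introduce curvature that focuses these geodesics, and holonomy that turns the direction of $I$ through a right angle. Two typical copies of $I$ then face each other, to second order, like arcs of two polar great circles in $\s^3$. A correction of higher order makes all distances between them exactly equal.

We use coordinates
\[z=(x,y)\in\R^N\times\R^n,\qquad e=(s,w)\in\R\times\R^n,\]
with $|z|\leq2$, and write $r=|x|$. The set $e=0$ is the {\em base}.

Every metric and function on this space will be given by a formula in $s$, $ds$ and scalar products, which does not mention $N$ or $n$. It will be invariant under $O(N)$ acting on $x$, under $O(n)$ acting on $y$ and $w$ together, and under $\iota\colon e\mapsto-e$. Hence the base and the models with smaller $N,n$ are totally geodesic, being fixed sets of isometries. A point with two tangent vectors can be moved into the model $N=n=6$. We therefore make all choices by compactness in that model, and {\em all constants are independent of $N$ and $n$.}

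\subsection{The base and the connection}

Fix $A>1$ so close to $1$ that
\begin{equation}\label{eq:A}
\int_{-1}^1\frac{(1-t)^2\,dt}{4A-2-2t^2}>2.
\end{equation}
This is possible because the integral diverges at $A=1$. For $0<\eta<1/30$ take smooth functions $\varphi(r),\psi(r)$ with values in $[0,1]$ such that
\begin{align*}
\varphi&=1\mbox{ for }r\leq1-3\eta,&\varphi&=0\mbox{ for }r\geq1-2\eta,\\
\psi&=1\mbox{ for }r\leq1-2\eta,&\psi&=0\mbox{ for }r\geq1-\eta.
\end{align*}
Fix $\eta$ so small that (\ref{eq:A}) survives multiplying the integrand by $\varphi(r)^2$, where $r^2=(1+t^2)/2$. Put
\[f=|x|^2+\kappa\psi^2|y|^2,\qquad g_0=|dz|^2+\kappa^2df^2.\]
For small $\kappa>0$, the function $f$ is convex by Lemma \ref{l:cut}. For $r\leq1-2\eta$ it is strictly convex and less than $A$. By (\ref{eq:hess}), these convexity properties hold for $g_0$ too. Also $|z|^2$ is strictly convex for $g_0$.

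Let $z_\pm$ be the points with $x=y=(1,\pm1,0,\ldots)/\sqrt2$. For small $\kappa$ they are joined by a unique shortest $g_0$-geodesic $\gamma$, with arclength parameter $t\in[-L,L]$, and they are not conjugate along it. It lies in the model $N=n=2$. As $\kappa\to0$ it converges smoothly to the chord
\[x=y=(1,t)/\sqrt2,\qquad -1\leq t\leq1.\]
The reflection $\mathsf R$ of the second coordinates of $x,y,w$ satisfies $\mathsf R\gamma(t)=\gamma(-t)$. For small $\kappa$ we have $\dot r<0$ on $[-L,0)$, and the polar angles $\theta_1,\theta_2$ of $x,y$ have nonzero derivatives along $\gamma$. At $t=-1/2$ both $|x|$ and $|y|$ lie in $(0.75,0.8)$.

Fix a smooth $\beta(r)\geq0$, equal to $1$ for $r\leq0.8$ and to $0$ for $r\geq0.9$. Given constants $\vartheta$ and $\tau$, define an orthogonal connection and a function on the base by
\begin{align*}
De&=\bigl(ds-\vartheta\beta\langle w,dy\rangle,\ dw+\vartheta\beta s\,dy\bigr),\\
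h&=\tau\varphi^2/(A-f),
\end{align*}
with $h=0$ where $\varphi=0$. Let $E_\pm$ be the parallel sections along $\gamma$ with $E_\pm(\pm L)=(1,0)$. Let
\[K(t)=h(\gamma(t))\,(f\circ\gamma)''(t),\]
which is an even function.

\begin{lemma}\label{l:tune}
For small $\kappa$ one can choose $\vartheta$ and $0<\tau<1/4$ so that:

(a) $E_-\perp E_+$, and at $t=-1/2$ the map $e\mapsto(s,\langle w,y\rangle)$ is injective on their span;

(b) the equation $j''+Kj=0$ has a solution, positive on $[-L,L)$, with $j(-L)=1$, $j'(-L)=0$ and $j(L)=0$.
\end{lemma}

\begin{pf}
(a) Along the chord, parallel transport rotates the $(s,w_2)$-plane through an angle proportional to $\vartheta$. Let $\vartheta_0$ give the angle $\pi$. For small $\kappa$ the product $\langle E_-,E_+\rangle$ changes sign on $[0,\vartheta_0]$, and we take a zero. The orthonormal vectors $E_\pm$ then span a plane close to the $(s,w_2)$-plane. On the latter the map is injective, since $y_2\neq0$ at $t=-1/2$.

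(b) Write $K=\tau K_1$, so that $K_1\geq0$. Let $\tau$ be the minimum of $\int j'^2/\int K_1j^2$ subject to $j(L)=0$. By Sturm--Liouville theory, a multiple of the minimizer has the stated properties. The test function $L-t$ and (\ref{eq:A}) give $\tau<1/4$ for small $\kappa$.
\end{pf}

From now on $\kappa,\vartheta,\tau$ are fixed.

\subsection{The metric and its curvature}

For $0<\delta\leq\kappa/2$ put
\begin{gather*}
g_1=|dz|^2+(\kappa^2-\delta^2)df^2,\qquad \bar g=g_1+|De|^2,\\
F=\delta f+\frac{h|e|^2}{2\delta},\qquad g=\bar g+dF^2.
\end{gather*}
Expanding, we find
\begin{equation}\label{eq:g}
g=g_0+|De|^2+df\,d(h|e|^2)+\frac{(d(h|e|^2))^2}{4\delta^2}.
\end{equation}
So $g$ induces $g_0$ on the base, and it is the product $g_0+|de|^2$ for $r\geq1-2\eta$. We write a tangent vector as $U=(v,a)$, where $v=dz(U)$ and $a=De(U)$.

\begin{lemma}\label{l:curv}
For small $\delta$, the metric $g$ has nonnegative sectional curvature near the base, and positive sectional curvature at the points of the base with $r\leq0.9$.
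\end{lemma}

\begin{pf}
For $r\geq0.9$, the metric $\bar g$ is a product of nonnegatively curved metrics. Near the base $F$ is convex there: this is Lemma \ref{l:cut} when $r\leq1-2\eta$, and $F=\delta f$ otherwise. So (\ref{eq:gauss}) applies.

Now take a point of the base with $r\leq0.9$, and consider the curvature tensor $\bar R$ of $\bar g$. Components with an odd number of vertical entries vanish by the symmetry $\iota$. The fibres are flat and totally geodesic. So is the strip formed by the multiples of a parallel section along a geodesic of the base. Hence the purely vertical components vanish, and $\bar R(v,a,a,v)=0$. By polarization, $\bar R(v,a,a',v')$ is alternating in $v,v'$ and in $a,a'$. Since $g_1$ is positively curved here, it follows that
\[R_{\bar g}(U,U')\geq c|v\wedge v'|^2-C|v\wedge v'|\,|a\wedge a'|,\]
with positive $c,C$ independent of $\delta$.

At the same point $\Hess_{\bar g}F=\delta\,\Hess_{g_1}f\oplus(h/\delta)\mathrm{Id}$. So the last term in (\ref{eq:gauss}) is at least
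\[c'\bigl(|v\otimes a'-v'\otimes a|^2+\delta^{-2}|a\wedge a'|^2\bigr),\]
with $c'>0$ independent of $\delta$. For small $\delta$ the sum of the two bounds is positive whenever $U\wedge U'\neq0$.
\end{pf}

Fix such a $\delta$. By (\ref{eq:g}) and an integration by parts, the index form of $\gamma$ on vertical fields is $\int(|D_te|^2-K|e|^2)\,dt$. By the symmetry $\iota$, vertical fields decouple from fields tangent to the base. So the vertical Jacobi fields solve $D_t^2e+Ke=0$. Any scalar solution vanishing at $L$ is a multiple of $j$, and $j(-L)\neq0$. Thus the ends of $\gamma$ are not conjugate for $g$.

Let $P_\pm(p)$ be the point with $z=z_\pm$, $s=p$, $w=0$. For small $p,q$ there is a unique geodesic $\gamma_{pq}$ near $\gamma$ from $P_-(p)$ to $P_+(q)$. Call its length $\mathcal L(p,q)$. We write $O_k$ for a smooth quantity vanishing to order $k$ at $p=q=0$.

The variation field of this family is
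\begin{equation}\label{eq:Z}
Z(t)=p\,j(t)E_-(t)+q\,j(-t)E_+(t).
\end{equation}
By Lemma \ref{l:tune}, $\langle Z,D_tZ\rangle=0$ at both ends. The curves $P_\pm$ are geodesics, so the second variation of length vanishes. Moreover $\mathcal L(-p,-q)=\mathcal L(p,q)$. Therefore
\begin{equation}\label{eq:O4}
\mathcal L(p,q)=2L+O_4.
\end{equation}

\subsection{Making the distances exactly equal}

The segment must keep a fixed length as the dimension grows, so the error in (\ref{eq:O4}) has to be removed altogether.

\begin{lemma}\label{l:exact}
Near the base there is a smooth symmetric tensor $k=O(|e|^3)$, supported in $r\leq0.85$ and having all the symmetries above, with the following property. For all small $p,q$, the metric $\tilde g=g+k$ has a geodesic $c_{pq}$ of length exactly $2L$ from $P_-(p)$ to $P_+(q)$. It depends smoothly on $p,q$, and $c_{00}=\gamma$.
\end{lemma}

\begin{pf}
We work first in the model $N=n=2$. Let $Y_1$ be the Killing field rotating $x$, and $Y_2$ the one rotating $y$ and $w$.

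{\em Step 1: the curves.} Parametrize $\gamma_{pq}$ by arclength, with $t=0$ at the midpoint. By the first variation formula and (\ref{eq:O4}), the products of $\dot\gamma_{pq}$ with $\partial_p\gamma_{pq}$ and with $\partial_q\gamma_{pq}$ are $O_3$. So is the product of its initial velocity with $\partial_s$.

By (\ref{eq:Z}), the midpoints $\gamma_{pq}(0)$ form a smooth surface. Project $\dot\gamma_{pq}(0)$ to the normal space of this surface and normalize. Let $\gamma^1_{pq}$ be the geodesic with this velocity at $t=0$. Then $\gamma^1_{pq}-\gamma_{pq}=O_3$ and $\mathsf R\gamma^1_{pq}(t)=\gamma^1_{qp}(-t)$. The momenta
\[J_i(p,q)=\langle\dot\gamma^1_{pq},Y_i\rangle\]
do not depend on $t$.

Next choose a unit vector at $P_-(p)$ whose products with $\partial_s,Y_1,Y_2$ are $0,J_1,J_2$. These numbers fix its component in the span of the three vectors. For the orthogonal component, rescale that of the initial velocity of $\gamma_{pq}$, which is nonzero because $\dot r\neq0$. Let $\gamma^0_{pq}$ be the geodesic with this velocity at $t=-L$. Again $\gamma^0_{pq}-\gamma_{pq}=O_3$.

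In both new families the velocity is orthogonal to the derivatives in $p$ and $q$. Indeed this holds at one value of $t$, and the products are constant in $t$. The two families also have the same momenta.

Take a smooth $\chi(t)$ passing from $0$ to $1$ inside a short interval around $-1/2$. In the linear coordinates $(z,e)$ put
\[c_{pq}=(1-\chi)\gamma^0_{pq}+\chi\gamma^1_{pq}\qquad(-L\leq t\leq0).\]
Extend by $c_{pq}(t)=\mathsf Rc_{qp}(-t)$. This is a smooth curve from $P_-(p)$ to $P_+(q)$, and $\iota c_{pq}=c_{-p,-q}$.

{\em Step 2: coordinates.} Let $\rho=|y|$, and let $\xi,\zeta$ be the components of $w$ along and across $y$. Consider the map sending $(t,p,q)$ to the values of $(r,s,\xi)$ at $c_{pq}(t)$. It is a local diffeomorphism at $(-1/2,0,0)$, by $\dot r\neq0$, formula (\ref{eq:Z}) and Lemma \ref{l:tune}(a). We take the transition interval of $\chi$ short enough to lie in such a chart.

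We can now regard $t,p,q$ as functions of $r,s,\xi$, and use the coordinates
\[(t,p,q,\theta_1,\theta_2,\rho,\zeta).\]
Rotating the curves $c_{pq}$ by $Y_1$ and $Y_2$ sweeps out a five-dimensional submanifold $S$, on which $\rho$ and $\zeta$ are functions of $t,p,q$. Let $V$ be the velocity field on $S$. Put
\[\alpha_i=\theta_i-\theta_i(c_{pq}(t)),\qquad\Theta=dt+J_1d\alpha_1+J_2d\alpha_2.\]
The functions $J_i,\alpha_i$ are constant along $V$, so
\begin{equation}\label{eq:reeb}
\Theta(V)=1,\qquad d\Theta(V,\cdot)=0.
\end{equation}
By Step 1, $g(V,\cdot)=\Theta$ on $TS$ outside the transition interval.

{\em Step 3: the correction.} For a symmetric tensor $b$ and a coordinate field $\partial$, set
\[\mathcal E_b(\partial)=\frac d{dt}\,b(V,\partial)-\frac12(\partial b)(V,V).\]
This is linear in $b$. If $b$ is a metric, it equals $b(\nabla_VV,\partial)$. Thus $\mathcal E_g$ is $O_3$ and vanishes outside the transition interval. Let
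\[k_1=a_1\rho\,dt^2+a_2\zeta\,d\theta_2\,dt,\]
where $a_1=2\mathcal E_g(\partial_\rho)$ and $a_2=2\mathcal E_g(\partial_\zeta)/\dot\theta_2$ are regarded as functions of $t,p,q$. Then $\mathcal E_{g+k_1}$ vanishes on $\partial_\rho$ and $\partial_\zeta$.

On $S$ write
\[\Theta-(g+k_1)(V,\cdot)=\omega+a_3d\theta_1+a_4d\theta_2,\]
where $\omega$ is a $1$-form in $t,p,q$. By rotation invariance all coefficients depend only on $t,p,q$, and they vanish outside the transition interval. They are also $O_3$. To see this, compare with the family $\gamma^1$. The difference $c_{pq}-\gamma^1_{pq}$ is $O_3$, and an order is lost only on differentiating in $p$ or $q$. So the coefficients of $dp,dq$ are $O_2$, and the others are $O_3$. But the coefficients of $dp,dq$ are odd in $(p,q)$, by the symmetry $\iota$, so they too are $O_3$. Let
\[k_2=2\omega\,dt-\omega(\partial_t)\,dt^2+\frac{a_3}{\dot\theta_1}d\theta_1^2+\frac{a_4}{\dot\theta_2}d\theta_2^2,\]
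and $\tilde g=g+k_1+k_2$.

By construction $\tilde g(V,\cdot)=\Theta$ on $TS$. Hence $V$ has unit length, and for $U\in TS$ we get $\mathcal E_{\tilde g}(U)=d\Theta(V,U)=0$ from (\ref{eq:reeb}). As $k_2$ involves neither $\rho$ nor $\zeta$, the form $\mathcal E_{\tilde g}$ still vanishes on $\partial_\rho$ and $\partial_\zeta$. These vectors and $TS$ span the tangent space. So the curves are unit speed geodesics of $\tilde g$ in our chart.

{\em Step 4: all dimensions.} We have
\begin{gather*}
\xi=\langle w,y/\rho\rangle,\qquad\zeta\,d\theta_2=\langle w,d(y/\rho)\rangle,\\
d\theta_1^2=|d(x/r)|^2,\qquad d\theta_2^2=|d(y/\rho)|^2.
\end{gather*}
These formulas define $k_1+k_2$, with the required symmetries, for all $N,n$, for $y\neq0$ and small $e$. It extends by zero outside a short interval of values of $r$. Multiply it by a cutoff in $\rho$, equal to $0$ near $0$ and to $1$ for $\rho\geq1/2$, and call the result $k$. Since $|p|+|q|\leq C|e|$, we have $k=O(|e|^3)$.

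As $r$ is strictly monotone on the first half of $\gamma$, the first half of $c_{pq}$ meets the support of $k$ only in the chart. So it is a $\tilde g$-geodesic. The second half is one too, because $\mathsf R$ is an isometry.
\end{pf}

The metrics $g$ and $\tilde g$ have the same $2$-jet along the base. By Lemma \ref{l:curv}, $\tilde g$ has nonnegative sectional curvature near the base. The ends of $\gamma$ remain nonconjugate. From now on we use $\tilde g$.

\subsection{A convex domain}

For a large $\Lambda$ and then a small $\e>0$, let $\Omega=\Omega_{N,n}$ be the set where the following three functions are nonpositive:
\begin{align*}
W_1&=|x|^2+|w|^2-1,\\
W_2&=|z|^2+\Lambda\psi^2|e|^2-2,\\
W_3&=|e|^2/2+\e^2(f-A).
\end{align*}
It is compact, and $|e|=O(\e)$ on it. It is connected, with diameter bounded independently of $N,n$: one can shrink $e$ to $0$ and then move along a straight line in the base. Let $d_\Omega$ be its length metric. Put $\ell=\e\sqrt{2(A-1)}$. The boundary of $\Omega$ contains
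\[T=\{|x|=|y|=1,\ w=0,\ |s|\leq\ell\}.\]

\begin{lemma}\label{l:dom}
For suitable $\Lambda$ and all small $\e$:

(a) $W_2$ and $W_3$ are convex near $\Omega$, and $W_1$ is convex near $\Omega\cap\{W_1\geq-\eta/2\}$;

(b) two points of $T$ with orthogonal $x$'s and orthogonal $y$'s are at distance exactly $2L$ in $\Omega$.
\end{lemma}

\begin{pf}
(a) If $W_1\geq-\eta/2$ and $\e$ is small, then $r>1-\eta$. There the metric is a product and $W_1=f+|w|^2-1$ is convex. In the product region $r\geq1-2\eta$, the function $W_3$ is clearly convex, and $W_2$ is convex by Lemma \ref{l:cut}.

Let $r\leq1-2\eta$. For large $\Lambda$, the Hessian of $W_2$ is positive definite on the base, and hence near it.

For $W_3$, put $u=|e|^2/2$. Geodesics of $\bar g$ satisfy $D_t^2e=0$, so $\Hess_{\bar g}u(U,U)=|a|^2$. Also $\langle\nabla u,\nabla F\rangle=h|e|^2/\delta$. Apply (\ref{eq:hess}), and note that it gives
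\[\Hess_{g_0}f=\frac{\Hess_{g_1}f}{1+\delta^2|\nabla f|_{g_1}^2}.\]
Writing $Q=\Hess_{g_0}f(v,v)\geq c|v|^2$, we obtain
\[\Hess_{\tilde g}u(U,U)=|a|^2-h|e|^2Q+O(|e|^2|a|^2+|e|^3|v|^2).\]
The tensor $k$ affects only the error term, since it changes the Christoffel symbols by $O(|e|^2)$ and $du=O(|e|)$. By the symmetry $\iota$ we also have
\[\Hess_{\tilde g}f(U,U)=Q+O(|a|^2+|e||v|^2).\]
On $\Omega$, $h|e|^2\leq2\e^2h(A-f)\leq\e^2/2$, because $\tau<1/4$. Thus
\[\Hess_{\tilde g}W_3(U,U)\geq\tfrac12|a|^2+\e^2\bigl(\tfrac12Q-C\e|v|^2\bigr),\]
which is positive definite for small $\e$.

(b) By (a), $\Omega$ is locally convex, so its shortest paths are geodesics of $\tilde g$. Each geodesic lies in a copy of the model $N=n=6$. So we may work in that model and take the points to be $P_-(p)$ and $P_+(q)$.

As $\gamma\subset\Omega$, a shortest path has length at most $2L+2\ell$. When $\e\to0$, any limit of such paths lies in the base, joins $z_-$ to $z_+$, and has length at most $2L$. It is therefore $\gamma$. By nonconjugacy, a geodesic close to $\gamma$ is determined by its endpoints. So for small $\e$ and all $|p|,|q|\leq\ell$, the shortest path is the curve $c_{pq}$ of Lemma \ref{l:exact}.
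\end{pf}

Fix such an $\e$, so small that $2\ell<\eta$ and that the curvature is nonnegative near $\Omega$.

\subsection{\label{ss:end}Proof of Theorem \ref{th:main}}

{\em The volume accumulates at $T$.} In polar coordinates for $x$,
\[\tilde g=b^2g_{\s^{N-1}}+g',\]
where $b$ and $g'$ involve only $r,y,e$ and do not depend on $N$. We have $b=r$ off the support of $k$, and $b<0.9$ on it, as $\e$ is small. The volume density contains the factor $b^{N-1}$, and $\Omega\cap\{r>r_0\}$ has interior points for every $r_0<1$. So for fixed $n$ and $N\to\infty$, we have $r\to1$ in probability. Then $w\to0$, because $W_1\leq0$.

For $r\geq1-\eta$,
\[g'=(1+4\kappa^2r^2)dr^2+|dy|^2+|de|^2.\]
Given $r$ and $w$ in this range, the variables $x/r$, $y$ and $s$ are therefore independent. They are uniform on the sphere, on the ball $|y|^2\leq2-r^2$, and on the interval $s^2\leq2\e^2(A-r^2)-|w|^2$, respectively.

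Now let $n\to\infty$, with $N=N(n)\geq n$ growing fast enough. Then $|y|\to1$ in probability as well. So a random point of $\Omega$ can be coupled with a uniform point of $T$ in such a way that their distance tends to $0$ in probability.

{\em The spaces $(T,d_\Omega)$ have the two required properties.} Independent uniform points of high-dimensional spheres are asymptotically orthogonal. By Lemma \ref{l:dom}(b), the distance between two random points of $T$ tends to $2L$.

The coordinate $s$ is $1$-Lipschitz on $T$. Indeed, a path from $T$ that leaves the region $r\geq1-\eta$ has length at least $\eta>2\ell$, and inside that region the metric is a product. So features of $[-\ell,\ell]$ lift to features of $T$.

Conversely, a feature $u$ of $T$ is $1$-Lipschitz on the Riemannian product $\s^{N-1}\times\s^{n-1}\times[-\ell,\ell]$. Its average $\bar u(s)$ over the spheres is a feature of the segment. The Poincar\'e inequality on the product of spheres gives $\E(u-\bar u)^2\leq1/(n-1)$. Hence $d_{conc}(T,[-\ell,\ell])\to0$.

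{\em Closing up.} Fix $n$. Take a smooth, convex, nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,-1]$ and $\Psi(0)=1$. For small $\nu>0$, the function $W=\sum_i\Psi(W_i/\nu)$ is convex near $\Omega$ and vanishes at the origin. The set $\Omega'=\{W\leq1\}$ lies in $\Omega$, and contains the shortest paths of $\Omega$ between its points. Convexity along geodesics from the origin shows that $1$ is a regular value of $W$. As $\nu\to0$, the relative volume of $\Omega'$ tends to $1$. Put
\[M=\{(P,t)\in\Omega'\times\R\colon W(P)+(t/\nu')^2=1\}.\]
This is a smooth closed level hypersurface of a convex function. By the Gauss equation it has nonnegative sectional curvature.

The manifold $M$ consists of the two graphs $t=\pm\nu'\sqrt{1-W}$. The function $|\nabla\sqrt{1-W}|$ is integrable on $\Omega'$. So as $\nu'\to0$, the projection of the normalized volume of $M$ converges in total variation to that of $\Omega'$.

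Since $\sqrt{1-W}$ is concave, lifting a geodesic of $\Omega'$ to one graph adds at most $2\nu'$ to its length. One can change graphs where $W=1$, and $W\geq1$ on $T$. So if $\hat P,\hat Q\in M$ lie over $P,Q$, then
\[0\leq d_M(\hat P,\hat Q)-d_\Omega(P,Q)\leq2d_\Omega(P,T)+4\nu'.\]

For each $n$ take $\nu$ and then $\nu'$ small enough. The resulting manifolds $M_n$ have bounded diameter. They can be coupled with $T$ so that, outside a set of measure $o(1)$, all corresponding distances differ by $o(1)$. Hence the distance between two random points of $M_n$ tends to $2L$.

A function that is $1$-Lipschitz up to an additive $o(1)$ on a subset is within $o(1)$, on that subset, of a feature of the whole space, by McShane's extension formula. Hence $d_{conc}(M_n,T)\to0$. Dividing all distances by $2L$ completes the proof. \hfill$\blacksquare$

\subsection{Normal homogeneous spaces}

Let $G$ be a compact connected Lie group with a bi-invariant metric, and $H$ a proper closed subgroup. The space $M=G/H$ with the quotient metric is called {\em normal homogeneous}. It has nonnegative sectional curvature.

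\begin{theorem}\label{th:hom}
On a normal homogeneous space, for every real $b$,
\[\lambda_1\cdot\E|d^2-b|\geq\frac1{2\pi}.\]
In particular (\ref{eq:bob}) holds with $c=1/(2\pi)$, and
\begin{equation}\label{eq:hom}
\lambda_1m^2(d)\geq\frac{\dim_{dist}(M)}{\pi\sqrt{8\dim_{dist}(M)+1}}.
\end{equation}
\end{theorem}

\begin{pf}
Let $o$ be the coset $H$, and let $\Pi$ be the representation of $G$ on the $\lambda_1$-eigenspace. Its Casimir operator is $\lambda_1$. It has no nonzero $G$-fixed vector. It has a unit $H$-fixed vector $\phi$, proportional to the vector representing evaluation at $o$.

For a Haar-random $g\in G$, choose measurably $v$ in the Lie algebra with $go=\exp(v)o$ and $|v|=d(o,go)$. Then
\[|d\Pi(v)\phi|\geq|\Pi(g)\phi-\phi|.\]
The right side is at most $2$ and has mean square $2$. So $\E|d\Pi(v)\phi|\geq1$.

Let $\xi$ be an independent centred Gaussian vector in the Lie algebra, with $\E\langle\xi,v'\rangle^2=t^2|d\Pi(v')\phi|^2$ for all $v'$. Taking the trace gives $\E|\xi|^2=t^2\lambda_1$. The variables
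\[\Phi=d(o,go)^2,\qquad\Phi'=d(o,\exp(\xi)go)^2\]
both have the law of $d^2$. The exponential map of $G$ is $1$-Lipschitz, so $\Phi'\leq|v+\xi|^2$. Hence
\begin{align*}
\E|d^2-b|&=\E(\Phi-b)_++\E(b-\Phi')_+\\
&\geq\E(\Phi-\Phi')_+\\
&\geq2\E(-\langle\xi,v\rangle)_+-\E|\xi|^2\\
&\geq2t/\sqrt{2\pi}-t^2\lambda_1.
\end{align*}
Take $t=1/(\lambda_1\sqrt{2\pi})$. For (\ref{eq:hom}), use $b=m^2(d)$ and the Cauchy--Schwarz bound $\E|d^2-m^2|\leq\sigma\sqrt{4m^2+\sigma^2}$.
\end{pf}

\begin{corollary}
Normal homogeneous spaces with $m(d)=1$ form a L\'evy family if and only if $\dim_{dist}\to\infty$.
\end{corollary}

\begin{pf}
If $\dim_{dist}\to\infty$, then $\lambda_1\to\infty$ by (\ref{eq:hom}). Conversely, homogeneity and the triangle inequality bound the diameter by $2m(d)$. So concentration of the feature $d(o,\cdot)$ gives $\sigma(d)\to0$.
\end{pf}

\begin{example}
The order of (\ref{eq:hom}) is sharp. Take the product of $\s^n$ with a circle of small radius $a$, and let $n\to\infty$. Eventually $\lambda_1=a^{-2}$. The distance converges in law to $\sqrt{\pi^2/4+t^2}$, with $t$ uniform on $[0,\pi a]$. So the limit of $\dim_{dist}$ is of order $a^{-4}$.
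\end{example}

\subsection{Some related work}

$\bullet$ The extension of Bobkov's inequality in \cite{Mi11} rests on comparison theorems for upper curvature bounds. These make a distance function convex only up to the focal distance. Our copies of $I$ lie exactly at a focal distance from each other, by Lemma \ref{l:tune}(b). Corollary \ref{c:main} shows that an extra hypothesis is needed in \cite{Mi11}, even if Ricci curvature is replaced by sectional curvature and one centre by almost all centres. Theorem \ref{th:hom} needs no upper curvature bound.

$\bullet$ Pestov's axioms are developed further in \cite{Pe08}, and for restricted classes of features in \cite{HSS}. It is pointed out in \cite{Pe12} that $\dim_{dist}$ sees only the distance functions to typical pivots.

$\bullet$ Three ingredients of our construction are classical. Curvature of connection metrics on vector bundles was studied by Strake and Walschap \cite{SW}. Condition (\ref{eq:reeb}) is the criterion of Gluck and Sullivan \cite{Su} for a flow to consist of geodesics. Closing up a convex domain by a convex hypersurface in its product with a line is a device used by Kronwith \cite{Kr} and Guijarro \cite{Gu}.

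\section{Conclusions}

After normalization, the intrinsic dimensionality of Ch\'avez {\em et al.} satisfies the whole axiom of concentration on normal homogeneous spaces. It does not on manifolds of nonnegative sectional curvature. A finer statistic of a sample of fixed size will not help, as long as it is continuous in the distances. The distance matrix of such a sample has the same limit for our manifolds as for suitably scaled round spheres.

Our construction gives no explicit length for the limiting segment, and no rate in terms of the topological dimension. We also do not know whether a false alarm is possible for the intrinsic metric of a convex hypersurface in Euclidean space, or for a nonnegatively curved homogeneous metric that is not normal.

\end{document}
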